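# Peer Loss by Centering: A Short Proof of Optimality under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on corrupted labels is still judged against the correct ones. Liu and Guo showed that minimizing their *peer loss* on the noisy distribution gives a best classifier for the clean distribution when the two classes are balanced, and otherwise loses at most the class imbalance. A suitably weighted peer loss restores exact optimality. We prove all three statements with one inequality, for an arbitrary hypothesis space and with the original constants. The proof rests on two facts: the peer term centers the noisy label, and the centered noisy label is, in conditional mean, a positive multiple of the centered clean label. We also give a short proof of Liu and Guo's elicitation theorem.

## 1. Introduction

When positive and negative labels are flipped at different rates, the classifier that best fits the observed labels need not best fit the true ones. Peer loss (Liu & Guo, 2020) compensates by subtracting a second loss, evaluated on a feature and a label taken from different examples.

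The main result of Liu and Guo is an optimality guarantee in three parts, their Theorems 2, 3 and 4. Their proof begins with an invariance lemma, obtained by expanding both terms of the loss class by class. Separate arguments then treat equal and unequal priors. The weighted case needs a further lemma on class-wise error rates, followed by an equation matching the coefficients of those rates.

These steps can be avoided. The difference between the 0-1 losses of two classifiers is a *linear* function of the label. When two classifiers are compared, each label can therefore be replaced by its conditional mean. After this replacement, the noise and the peer term only rescale the clean label and shift it by a number $\theta$, and the shift costs at most $|\theta|$.

This paper makes three contributions.

1. We prove Theorems 2, 3 and 4 of Liu and Guo together (Theorem 2 below). The whole argument is a two-sentence lemma and one chain of equalities, Eqn. (5). It uses no outside result.
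2. The same chain bounds the excess risk for every real weight on the peer term, and for approximate minimizers.
3. We shorten the proof of their Theorem 1, on eliciting the Bayes classifier, to one factorization. We also recover their invariance lemma for general losses and their multi-class extension.

The main proof follows Section 5, and the remaining proofs are in the Appendix.

### 1.1 Related Work

**Learning from Noisy Labels.** Our ingredients are known. The linear form of the 0-1 loss on $\pm1$ predictions is standard; see van Rooyen et al. (2015). Lemma 1 is a centered form of the unbiased estimator of Natarajan et al. (2013), applied to the label itself. Patrini et al. (2016) use that estimator together with the decomposition of a loss into a label-free part and a part linear in the label. We borrow this decomposition for Proposition 3. Natarajan et al. (2013) and Ghosh et al. (2015) recover the clean minimizer through class weights that depend on the noise rates. Menon et al. (2015) show that the balanced error can be minimized without knowing those rates.

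**Later Work on Peer Loss.** Cheng et al. (2021) average out the peer label, as we do, and Wei et al. (2022) relate peer loss to negative label smoothing. Zhu et al. (2021) extend the analysis to instance-dependent noise, following the original expansion for the invariance lemma.

Bakshi and Maity (2023) identify the 0-1 peer loss with a class-balanced risk. Combining this with the result of Menon et al. is the shortest earlier route to the equal-prior case that we know. It passes through the noisy and clean balanced errors, and it does not cover the weighted loss. Our proof needs neither intermediate risk and treats all weights at once. We have not found this argument in the literature.

**Peer Prediction.** Peer loss derives from the correlated agreement mechanism (Dasgupta & Ghosh, 2013; Shnayder et al., 2016). Testing truthfulness one signal at a time, as we do for Theorem 1, is a standard device in that area.

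## 2. Preliminaries

Let $X$ be a feature vector with label $Y\in\{-1,+1\}$, and let $p:=\mathbb P(Y=+1)$. A classifier is a measurable function $f$ with values in $\{-1,+1\}$. For the 0-1 loss, a real-valued decision function is identified with the label it predicts, with ties broken by a fixed rule. The 0-1 loss and the clean risk are

$$
\mathbf 1(t,y)=\frac{1-ty}{2},\qquad R(f):=\mathbb E[\mathbf 1(f(X),Y)]. \tag{1}
$$

We write $f^*$ for a Bayes optimal classifier and $\mathcal F$ for an arbitrary set of classifiers.

### 2.1 Noisy Labels

The learner observes $\tilde Y\in\{-1,+1\}$ in place of $Y$. As in Liu and Guo, we assume

$$
\mathbb P(\tilde Y\neq Y\mid X,Y)=e_Y,\qquad c:=1-e_{-1}-e_{+1}>0. \tag{2}
$$

The clean and noisy class imbalances are the means of the two labels:

$$
\delta_p:=\mathbb E[Y]=2p-1,\qquad \delta_{\tilde p}:=\mathbb E[\tilde Y].
$$

### 2.2 Peer Prediction

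An agent sees the signal $Z:=f^*(X)$, reports $r(Z)$, and is paid $S(r(Z),\tilde Y)$. The score $S$ is *truthful* if

$$
\mathbb E[S(Z,\tilde Y)]\ \ge\ \mathbb E[S(r(Z),\tilde Y)]
$$

for every map $r:\{-1,+1\}\to\{-1,+1\}$. It is *strictly truthful* if the inequality is strict whenever $\mathbb P(r(Z)\ne Z)>0$. Requiring the inequality for randomized reports too would only strengthen this hypothesis.

## 3. Eliciting the Bayes Classifier

Let $\mathcal F_{\mathsf{report}}$ consist of the classifiers $f$ for which $\mathbb P(f(X)\ne Z\mid Z,Y)$ depends on $Z$ alone. This set contains $f^*$. The following is Theorem 1 of Liu and Guo.

**Theorem 1.** *If $S$ is truthful, then $f^*$ minimizes $\mathbb E[-S(f(X),\tilde Y)]$ over $\mathcal F_{\mathsf{report}}$. If $S$ is strictly truthful, every minimizer equals $f^*$ almost surely.*

Uniqueness requires strictness, as $S\equiv0$ shows, and the original proof uses it as well. The next section does not depend on this theorem.

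## 4. Peer Loss Function

### 4.1 Peer Loss and Its Weighted Form

Given i.i.d. noisy examples and a weight $\alpha$, the 0-1 peer loss on example $n$ is

$$
\mathbf 1(f(x_n),\tilde y_n)-\alpha\cdot\mathbf 1(f(x_{n_1}),\tilde y_{n_2}),
$$

where the indices $n_1\ne n_2$ are drawn independently of the data. The unweighted peer loss has $\alpha=1$. Since $x_{n_1}$ and $\tilde y_{n_2}$ are independent, the expected loss is

$$
L_\alpha(f):=\mathbb E\big[\mathbf 1(f(X),\tilde Y)-\alpha\cdot\mathbf 1(f(X),\tilde Y')\big], \tag{3}
$$

where $\tilde Y'$ has the law of $\tilde Y$ and is independent of $(X,Y,\tilde Y)$.

### 4.2 Property of Centered Labels

The optimality proof uses one fact about the noise.

**Lemma 1.** *Under Eqn. (2),*

$$
\mathbb E[\tilde Y-\delta_{\tilde p}\mid X,Y]=c\,(Y-\delta_p). \tag{4}
$$

**Why do the noise rates drop out?** In conditional mean, noise multiplies the label by $c$ and adds a constant. The unweighted peer term subtracts the mean of the label, which removes the constant. The remaining factor $c$ is positive, so it does not affect which classifier wins.

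### 4.3 Optimality

**Theorem 2 (Optimality of peer loss).** *Let $\alpha\in\mathbb R$ and put*

$$
\theta:=\delta_p-\frac{(1-\alpha)\,\delta_{\tilde p}}{c}.
$$

*Every minimizer $f$ of $L_\alpha$ over $\mathcal F$ satisfies*

$$
0\ \le\ R(f)-\inf_{g\in\mathcal F}R(g)\ \le\ |\theta|.
$$

*In particular:*

- *(i) **Equal prior.** If $\alpha=1$ and $p=1/2$, then $f$ minimizes $R$ over $\mathcal F$.*
- *(ii) **Unequal prior.** If $\alpha=1$, then $|R(f)-\inf_{g\in\mathcal F}R(g)|\le|\delta_p|$.*
- *(iii) **Weighted loss.** If $\delta_{\tilde p}\ne0$ and $\alpha=\alpha^*:=1-c\,\delta_p/\delta_{\tilde p}$, then $f$ minimizes $R$ over $\mathcal F$.*

Parts (i), (ii) and (iii) are Theorems 2, 3 and 4 of Liu and Guo, respectively.

**Example 1.** The bound in (ii) is attained. If $X$ is independent of $Y$, it is also independent of $\tilde Y$. Then $L_1\equiv0$ and every classifier is a minimizer. The two constant classifiers have clean risks $p$ and $1-p$, which differ by $|\delta_p|$.

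We add two remarks.

1. If $\delta_{\tilde p}\ne0$, then $\theta=(\alpha-\alpha^*)\,\delta_{\tilde p}/c$. The cost of a mistuned weight is thus at most linear in the tuning error.
2. If $f$ minimizes $L_\alpha$ only to within $\eta$, replace the $0$ in Eqn. (5) by $\eta$. The bound becomes $|\theta|+\eta/c$. This applies to the empirical minimizer whenever the empirical peer risk is within $\eta/2$ of $L_\alpha$ uniformly on $\mathcal F$.

### 4.4 General Losses and Multi-class Extension

Liu and Guo's invariance lemma (their Lemma 2) is no longer needed for optimality, but it also follows from Eqn. (4).

**Proposition 3.** *Let $f$ be real-valued, and let $\ell$ be any loss for which $\ell(f(X),\pm1)$ are integrable. Let $Y'$ be a copy of $Y$ independent of $X$. Then*

$$
\mathbb E\big[\ell(f(X),\tilde Y)-\ell(f(X),\tilde Y')\big]=c\cdot\mathbb E\big[\ell(f(X),Y)-\ell(f(X),Y')\big].
$$

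Centering works equally well in their multi-class model. There, labels and predictions lie in $\{1,\dots,K\}$, the loss $\mathbf 1(t,y)$ is the indicator of $t\ne y$, and

$$
\mathbb P(\tilde Y=j\mid X,Y)=c\cdot\mathbb I\{Y=j\}+e_j,\qquad c:=1-\sum_{j}e_j>0 .
$$

**Proposition 4.** *In this model, let $\pi_j:=\mathbb P(Y=j)$. Every minimizer $f$ of $L_1$ over $\mathcal F$ satisfies*

$$
R(f)-\inf_{g\in\mathcal F}R(g)\ \le\ \max_j\pi_j-\min_j\pi_j .
$$

For a uniform prior, this is the exact optimality proved in their appendix.

## 5. Conclusion and Discussion

For the purpose of comparing classifiers, peer loss on noisy data acts as the linear loss (1) on the shifted clean label $Y-\theta$. The unweighted loss has shift $\delta_p$, and $\alpha^*$ is the weight that makes the shift vanish. This accounts for all three optimality guarantees. Liu and Guo's finite-sample and calibration statements (their Theorems 5–7) are separate results, which we neither use nor reprove.

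## Proof for Lemma 1

By Eqn. (2), $\mathbb E[\tilde Y\mid X,Y]$ equals $1-2e_{+1}$ when $Y=+1$ and $2e_{-1}-1$ when $Y=-1$, so it equals $cY+e_{-1}-e_{+1}$. Subtracting the mean of each side gives Eqn. (4). $\square$

## Proof for Theorem 2

Fix $g\in\mathcal F$ and let $h:=\big(g(X)-f(X)\big)/2$, so that $|h|\le1$. By Eqn. (1), $\mathbf 1(f(X),y)-\mathbf 1(g(X),y)=hy$ for both labels $y$. Hence

$$
\begin{aligned}
0\ \ge\ L_\alpha(f)-L_\alpha(g)
&=\mathbb E\big[h\,(\tilde Y-\alpha\,\delta_{\tilde p})\big]\\
&=c\cdot\mathbb E\big[h\,(Y-\theta)\big]\\
&=c\,\big(R(f)-R(g)-\theta\,\mathbb E[h]\big).
\end{aligned}\tag{5}
$$

The first equality holds because $\tilde Y'$ is independent of $h$ and has mean $\delta_{\tilde p}$. The second conditions on $(X,Y)$ and applies Lemma 1, since $c(Y-\delta_p)+(1-\alpha)\delta_{\tilde p}=c(Y-\theta)$. The third uses $\mathbb E[hY]=R(f)-R(g)$.

As $c>0$, we obtain $R(f)-R(g)\le\theta\,\mathbb E[h]\le|\theta|$ for every $g\in\mathcal F$. The lower bound holds because $f\in\mathcal F$. Finally, $\alpha=1$ gives $\theta=\delta_p$, which proves (i) and (ii), and $\alpha=\alpha^*$ gives $\theta=0$, which proves (iii). $\square$

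# Appendix

## Proof for Theorem 1

Fix $f\in\mathcal F_{\mathsf{report}}$. Let $D:=\mathbb I\{f(X)\ne Z\}$ and $G:=S(Z,\tilde Y)-S(-Z,\tilde Y)$, so that

$$
S(Z,\tilde Y)-S(f(X),\tilde Y)=DG .
$$

By Eqn. (2), $\mathbb E[G\mid X,Y]$ is a function of $(Z,Y)$. The indicator $D$ is a function of $X$, and it is independent of $Y$ given $Z$ by the definition of $\mathcal F_{\mathsf{report}}$. Therefore

$$
\mathbb E[DG]=\mathbb E\big[D\cdot\mathbb E[G\mid X,Y]\big]=\sum_z\mathbb P(D=1,Z=z)\,\mathbb E[G\mid Z=z],
$$

where $z$ ranges over the signals of positive probability.

The report that flips only the signal $z$ loses $\mathbb P(Z=z)\,\mathbb E[G\mid Z=z]$ in expected score. Truthfulness thus gives $\mathbb E[G\mid Z=z]\ge0$, and so $\mathbb E[DG]\ge0$. Strict truthfulness gives $\mathbb E[G\mid Z=z]>0$, and then $\mathbb E[DG]=0$ forces $D=0$ almost surely. $\square$

## Proof for Proposition 3

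Every function on $\{-1,+1\}$ is affine, so $\ell(f(X),y)=u+vy$ for integrable functions $u,v$ of $X$. By independence, the left side of the claim is $\mathbb E[v(\tilde Y-\delta_{\tilde p})]$ and the right side is $c\cdot\mathbb E[v(Y-\delta_p)]$. These agree by Lemma 1. $\square$

## Proof for Proposition 4

Subtracting means in the noise model gives, for every $j$,

$$
\mathbb P(\tilde Y=j\mid X,Y)-\mathbb P(\tilde Y=j)=c\,\big(\mathbb I\{Y=j\}-\pi_j\big).
$$

For any classifier $g$, set $j=g(X)$ and take expectations. This yields

$$
-L_1(g)=c\,\big(1-R(g)-\mathbb E[\pi_{g(X)}]\big).
$$

Hence $L_1(f)\le L_1(g)$ implies $R(f)-R(g)\le\mathbb E[\pi_{g(X)}-\pi_{f(X)}]\le\max_j\pi_j-\min_j\pi_j$. $\square$
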